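# Invariant Metrics and Asymptotic Koopman Closure of Geometry-Induced Soft State Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

A geometry-induced soft abstraction divides a state region into small reference classes and describes each state by weights on these classes. We determine when adding classes can make the weights evolve linearly while they continue to agree with the reference labels. The dynamics are deterministic, injective and $C^1$, with invertible derivative, on a compact forward-invariant region of dimension $d$. The evaluation density is bounded above and below and need not be invariant. The $C$ classes have diameter $O(C^{-1/d})$, and the weights are arbitrary measurable functions.

Consider all such abstractions whose one-step prediction error tends to zero under a fixed spectral-norm limit. We prove that the supremum of their limiting mean weight on the reference class equals the probability of the largest invariant set on which the dynamics preserve a measurable Riemannian metric. Hard coordinates approach this supremum. It is zero for volume-preserving systems with almost everywhere positive top Lyapunov exponent, and also for the undamped pendulum.

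For invariant evaluation laws, we give a certificate that uses only label statistics and covers every representation. Under exponential stretching, with balanced classes and a fixed norm limit above one, the best many-class error at mean reference weight $p$ is $\exp(-p^{-2+o(1)})$ as $p\to0$.

## 1 Introduction

A soft state abstraction is asked to do two things. Its weights should indicate where the state lies, and a simple model should predict how they change. A common construction clusters the state region, assigns weights to the clusters, and fits a matrix that advances the weight vector by one step. When the fit is poor, the usual remedies are more clusters, smoother weights, or weights learned from the dynamics.

Kumar and Kargaran (2026a) showed that label agreement does not imply predictability, and they derived lower confidence bounds on the prediction error of a fixed representation. They note that these bounds leave open which other representation would succeed. Our central question is whether *any* representation succeeds, once the number of classes may grow and the weights may be chosen with full knowledge of the dynamics.

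For smooth injective dynamics and evaluation laws comparable to volume, the answer is determined by the derivative of the state map.

### 1.1 From stretched classes to an exact criterion

Consider the shear $(q,v)\mapsto(q+v,v)$ on a torus, with square reference classes. After $t$ steps, one class is spread over about $t$ others, however fine the grid is. The label indicators at well-separated times are therefore nearly orthogonal on average. A linearly closed span that correlates with the present labels must also correlate with all these future labels, and it has too few dimensions to do so.

A rotation behaves differently, because its classes keep their shape. The same is true if the derivative preserves lengths measured by some other inner product, which may vary measurably from state to state. We show that this is the only way to avoid the obstruction.

### 1.2 Representation and prediction task

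Let $M$ be a $d$-dimensional Riemannian manifold with volume $m$; the case $M=\mathbb R^d$ is included.

**Assumption A.** The map $F:M\to M$ is injective and $C^1$, with invertible derivative. The set $\mathcal X\subset M$ is compact and $F(\mathcal X)\subset\mathcal X$. The evaluation law $\mu$ is a probability measure on $\mathcal X$ whose density with respect to $m$ lies between two positive constants.

For a measurable label map $c:\mathcal X\to\{1,\dots,C\}$ and a measurable coordinate map $\Phi:\mathcal X\to\Delta_C$ into the probability simplex, define

$$
p(\Phi)=\int\Phi_{c(x)}(x)\,d\mu(x),\qquad
\mathcal D_\kappa(\Phi)=\inf_{\|B\|_2\le\kappa}\Big(\int\|\Phi(Fx)-B^\top\Phi(x)\|^2\,d\mu(x)\Big)^{1/2}.
$$

We call $p(\Phi)$ the *label agreement*. The quantity $\mathcal D_\kappa$ is the prediction limit of Kumar and Kargaran (2026a). Their assignment loss $A_{\rm fid}=\int(1-\Phi_{c(x)}(x))^2d\mu$ satisfies $A_{\rm fid}\ge(1-p(\Phi))^2$.

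A sequence of label maps $c_n$ with $C_n\to\infty$ classes is *geometric* if, for some fixed $\Lambda$, every class has diameter at most $\Lambda C_n^{-1/d}$. Empty classes are allowed. Regular grids are geometric, as are nearest-center labels whose centers have covering radius $O(C_n^{-1/d})$. Coordinate maps $\Phi_n:\mathcal X\to\Delta_{C_n}$ are *asymptotically closed* if $\mathcal D_\kappa(\Phi_n)\to0$ for some fixed $\kappa<\infty$.

A Borel set $E\subset\mathcal X$ is *invariant* if $x\in E\Leftrightarrow Fx\in E$ for $x\in\mathcal X$. An invariant set is *isometric* if it carries a Borel field of inner products $g_x$ on $T_xM$ such that

$$
g_{Fx}(DF_xv,DF_xv)=g_x(v,v),\qquad x\in E,\ v\in T_xM.
$$

No continuity or uniform bound is imposed on $g$. Up to null sets there is a largest isometric set, denoted by $\mathcal X_{\rm iso}$ (Section 2.1).

**Theorem 1.1 (Label agreement under asymptotic closure).** *Suppose that Assumption A holds.*

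*(a) For every geometric label sequence and every asymptotically closed sequence $\Phi_n$,*
$$\limsup_n p(\Phi_n)\le\mu(\mathcal X_{\rm iso}).$$

*(b) For every $\eta>0$, there are a geometric label sequence and one-hot maps $\Phi_n$ with $\mathcal D_1(\Phi_n)\to0$ and*
$$\liminf_n p(\Phi_n)\ge\mu(\mathcal X_{\rm iso})-\eta.$$

*(c) A prescribed geometric label sequence admits asymptotically closed coordinates with $\liminf_np(\Phi_n)>0$ if and only if $\mu(\mathcal X_{\rm iso})>0$.*

### 1.3 Contributions and scope

**An exact limit over all representations.** Under Assumption A, Theorem 1.1 identifies the best agreement with geometric labels that is compatible with asymptotic closure. Soft coordinates do not improve on hard ones in this optimum. If $\mathcal X_{\rm iso}$ is null, closure drives the assignment loss to its largest possible value, one.

**An obstruction that survives additional features.** Theorem 3.3 gives the upper bound even when the predictor may use $O(C)$ further observables and unrestricted matrices, provided it is accurate at each fixed horizon. Consequently, unless $\mu(\mathcal X_{\rm iso})=1$, grid and quasi-uniform piecewise-linear dictionaries do not become invariant under refinement. Enlarging them by a constant factor does not change this (Corollary 3.5).

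**Certificates and rates for invariant laws.** Proposition 5.1 bounds the error of every representation at finite $C$, using its label agreement and statistics of the labels alone. Theorem 5.2 determines the logarithm of the error floor up to a logarithmic factor. It assumes exponential stretching, balanced classes, small agreement and $\kappa>1$. Proposition 5.3 treats a class of regular fractal attractors.

### 1.4 Related work and positioning

**Certificates for fixed representations.** Soft aggregation goes back to Singh et al. (1994). The label-based bound of Kumar and Kargaran (2026a) has the form $(\sigma_{\rm res}-\kappa\sqrt{2A_{\rm fid}})_+$ with $\sigma_{\rm res}\le1$, so it vanishes once $A_{\rm fid}\ge1/(2\kappa^2)$. Their later work treats Lipschitz decoders (Kumar and Kargaran, 2026b). Here the representation is optimized, and every finite norm limit is covered.

**Dimension bounds.** The closest earlier lower bounds are those of Hauser and Hölz (2025). They relate the size of a partition to its entropy and the prediction horizon. For general subspaces they use the approximation entropy of Voiculescu (1995). Counting nearly orthogonal time translates, as we do in Section 5.1, is an idea from that line of work. Their bounds fix a space and take a long horizon. We refine the space, obtain a necessary and sufficient condition, and require neither positive entropy nor an invariant measure for it.

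**Koopman approximation.** Extended dynamic mode decomposition (Williams et al., 2015) converges on each fixed observable as the dictionary grows, under the hypotheses of Korda and Mezić (2018). Closure is a different requirement, because its target is the growing dictionary itself. Haseli and Cortés (2023) and Conradie et al. (2026) measure the invariance defect of a given dictionary. Corollary 3.5 gives conditions under which that defect cannot tend to zero. The freedom to build Koopman-invariant functions along transient orbits was used by Korda and Mezić (2020).

**Ergodic theory.** Section 4 uses Rokhlin towers, as in the periodic approximations of Katok and Stepin (1967). The passage from bounded cocycles to compact groups is classical (Schmidt, 1981; Zimmer, 1984), and Lemma 2.2 is a Jacobian-weighted version of that principle. We are not aware of an earlier result connecting it to linear prediction of soft coordinates.

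### 1.5 Notation and basic conventions

We write $\sigma_1(L)\ge\dots\ge\sigma_d(L)$ for singular values, $J_t(x)=|\det DF^t_x|$, and $\mathbb B(x,\rho)$ for a closed ball. The one-hot label is $y(x)=\mathrm e^{c(x)}$.

A function $\Psi$ with values in $\mathbb R^C$ is identified with the operator $a\mapsto a^\top\Psi$ from $\mathbb R^C$ to $L^2$. Hilbert–Schmidt inner products are then $\langle\Psi,\Psi'\rangle_{\rm HS}=\int\Psi^\top\Psi'$. We abbreviate $\Phi^t=\Phi\circ F^t$ and $Y_t=y\circ F^t$, and often omit the index $n$. The letter $A$ denotes positive constants independent of $n$, which may change between occurrences.

### 1.6 Organization

Section 2 studies the isometric part. Section 3 proves Theorem 1.1(a), and Section 4 proves parts (b) and (c). Assumption A holds throughout these three sections. Section 5 gives certificates and rates, and Section 6 discusses interpretation and limitations.

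## 2 Invariant Metrics and Returns of the Derivative

### 2.1 The isometric part

A countable union of isometric sets is isometric: make the sets disjoint and use the given metric on each. Hence there is an isometric set $\mathcal X_{\rm iso}$ of maximal measure, and it contains every other one up to a null set.

Let $\mathcal X_\infty=\bigcap_{t\ge0}F^t(\mathcal X)$. Injectivity implies that this compact set is invariant and that $F$ maps it bijectively onto itself. Its complement in $\mathcal X$ is the disjoint union of the sets $F^t(\mathcal X\setminus F\mathcal X)$, $t\ge0$. Transporting the background metric from $\mathcal X\setminus F\mathcal X$ shows that the complement is isometric. We may therefore assume that

$$Z:=\mathcal X\setminus\mathcal X_{\rm iso}\subset\mathcal X_\infty .$$

Thus $F$ is a bijection of $Z$, and $F^k$ is defined and $C^1$ near $Z$ for every $k\in\mathbb Z$. Every null set lies in an invariant null set.

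**Proposition 2.1 (Two basic cases).** *If $m(\mathcal X_\infty)=0$, then $\mu(\mathcal X_{\rm iso})=1$. If $\mu$ is invariant and $\|DF_x^t\|\to\infty$ almost everywhere, then $\mu(\mathcal X_{\rm iso})=0$.*

*Proof.* The first statement was just shown. For the second, $\mathcal X_{\rm iso}$ is a countable union of sets on which $g$ is uniformly comparable to the background metric. By Poincaré recurrence, almost every point of such a set returns to it infinitely often. Along these returns $\|DF^t_x\|$ is bounded. ∎

The first case includes the damped Duffing oscillator on a trapping region. The second includes volume-preserving systems with almost everywhere positive top Lyapunov exponent. It also includes the undamped pendulum on an energy sublevel set. There the frequency has nonzero derivative at almost every energy, so $\|DF_x^t\|$ grows linearly.

### 2.2 Bounded returns are rare outside the isometric part

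Choose a Borel orthonormal frame, so that derivatives are matrices in $\mathrm{GL}_d=\mathrm{GL}_d(\mathbb R)$. For a Borel function $f:\mathrm{GL}_d\to[0,1]$ and $(z,G)\in Z\times\mathrm{GL}_d$, put

$$
f_T(z,G)=\frac1T\sum_{t=0}^{T-1}
\frac{\sum_{k=-t}^{T-1-t}J_k(z)\,f(DF^k_z\,G)}{\sum_{k=-t}^{T-1-t}J_k(z)} . \tag{1}
$$

This is a Jacobian-weighted time average, averaged again over all windows of length $T$ that contain time zero. The overlap of classes at different times will be controlled by

$$
\chi(L)=\mathbf 1_{\{|\det L|\le2\}}\prod_{i=1}^d\min\{1,\sigma_i(L)\},\qquad
\rho_T=\int_Z\chi_T(z,I)\,dm(z).
$$

**Lemma 2.2 (Vanishing frequency of bounded returns).** *As $T\to\infty$, $\rho_T\to0$.*

*Proof.* Let $dG$ be Haar measure and let $\mathcal N$ be a compact neighborhood of the identity.

*Step 1: obtain an invariant function.* Suppose that $f$ has compact support. The bijection $\widehat F(z,G)=(Fz,DF_zG)$ preserves the measure class of $dm\,dG$. Since $J_k(Fz)=J_{k+1}(z)/J_1(z)$, composing (1) with $\widehat F$ replaces the window indexed by $t$ with the window indexed by $t-1$. Consequently,

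$$|f_T\circ\widehat F-f_T|\le1/T .$$

Left invariance also gives $\int f_T(z,G)\,dG=\int f\,dG$.

Let $u$ be a Borel version of a weak-$*$ limit point of $f_T$ in $L^\infty(Z\times\mathrm{GL}_d)$. Then $u\ge0$ and $u\circ\widehat F=u$ almost everywhere. Testing against indicators of products of Borel subsets of $Z$ with compact sets gives $\int u(z,G)\,dG\le\int f\,dG$ for almost every $z$. After removing an invariant null set, we may assume for every $z$ that $u(z,\cdot)$ is integrable and equals $u(Fz,DF_z\,\cdot)$ almost everywhere.

*Step 2: extract a metric.* The set $E=\{z:\int u(z,G)\,dG>0\}$ is invariant. For $z\in E$, the function

$$\widetilde u(z,G)=\int_{G\mathcal N}u(z,G')\,dG'$$

is continuous in $G$, vanishes at infinity, and is not identically zero. Therefore

$$\Omega_z=\{G:\widetilde u(z,G)>\tfrac12\max\widetilde u(z,\cdot)\}$$

is nonempty, open and relatively compact. It satisfies $\Omega_{Fz}=DF_z\Omega_z$. The matrices $\Sigma_z=\int_{\Omega_z}GG^\top dG$ are positive definite, depend measurably on $z$, and satisfy

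$$\Sigma_{Fz}=DF_z\,\Sigma_z\,DF_z^\top .$$

Thus $g_z(v,v)=v^\top\Sigma_z^{-1}v$ is an invariant metric on $E$. Since $E\subset Z$, maximality of $\mathcal X_{\rm iso}$ makes $E$ null. Every limit point is zero, so $f_T\to0$ weak-$*$.

*Step 3: return to $\chi$.* If $\chi(L)\ge\eta$, all singular values of $L$ lie in $[\eta,2/\eta]$. These matrices form a compact set $\mathcal K\subset\mathrm{GL}_d$. With $f=\mathbf 1_{\mathcal K\mathcal N}$, we have $\chi(L)\le\eta+f(LG)$ for every $G\in\mathcal N$. Hence

$$\rho_T\le\eta\,m(Z)+\frac1{|\mathcal N|}\int_{Z\times\mathcal N}f_T\,dm\,dG .$$

Let $T\to\infty$ and then $\eta\to0$. ∎

## 3 Prediction Limits for Arbitrary Soft Coordinates

Without an invariant measure, the classes pulled back from different times have different volumes. A fine partition can then nearly contain a coarse one in its span, so the labels at these times need not be nearly orthogonal. We handle this by ordering the times locally from coarse to fine, and damping each label space against those that precede it.

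### 3.1 Overlap and damping estimates

**Lemma 3.1 (Overlap of small neighborhoods).** *Let $F^k$ be defined and $C^1$ near $z$, and put $L=DF_z^k$. Then*

$$
\limsup_{\rho\to0}\rho^{-d}\,m\{z'\in\mathbb B(z,\rho):F^kz'\in\mathbb B(F^kz,\rho)\}
\le\frac{2^d}{\prod_i\max\{1,\sigma_i(L)\}} .
$$

*Proof.* In normal coordinates rescaled by $\rho$, the set lies in $\{v:\|v\|\le1,\ \|Lv\|\le1+o(1)\}$. In a basis of right singular vectors, this lies in a box with half-widths $(1+o(1))\min\{1,1/\sigma_i(L)\}$. ∎

The next estimate uses the telescoping of inverses familiar from recursive least squares.

**Lemma 3.2 (Sequential damping).** *Let $Q_1,\dots,Q_T$ be bounded positive semidefinite operators and let $\theta>0$. Put $\Gamma_t=\sum_{s\le t}Q_s$ and $R_t=\theta(\theta I+\Gamma_t)^{-1}$. Then*

$$\sum_tR_tQ_tR_t\le\theta I,\qquad(I-R_t)^2\le\theta^{-1}\Gamma_t .$$

*Proof.* Write $N_t=\theta I+\Gamma_t$ and $N_0=\theta I$. Then

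$$N_{t-1}^{-1}-N_t^{-1}=N_t^{-1}\big(Q_t+Q_tN_{t-1}^{-1}Q_t\big)N_t^{-1}\ge N_t^{-1}Q_tN_t^{-1}.$$

Summing and multiplying by $\theta^2$ proves the first inequality. The second follows from $a^2/(\theta+a)^2\le a/\theta$ for $a\ge0$. ∎

### 3.2 Loss of label agreement outside the isometric part

**Theorem 3.3 (Obstruction with arbitrary additional observables).** *Let $c_n$ be geometric and let $\Phi_n:\mathcal X\to\Delta_{C_n}$ be measurable. Suppose that there are subspaces $V_n\subset L^2(\mu)$ with $\dim V_n=O(C_n)$ such that*

$$
\sum_{c=1}^{C_n}\operatorname{dist}_{L^2(\mu)}(\Phi_{n,c}\circ F^t,V_n)^2\longrightarrow0
\qquad\text{for each fixed }t\ge0. \tag{2}
$$

*Then $\int_Z\Phi_{n,c_n(x)}(x)\,d\mu(x)\to0$.*

*Proof.* The density bounds allow us to replace $\mu$ by $m$. Put $a_n=\int_Z\Phi^\top y\,dm$. Fix $T$ and $\theta>0$. In this proof the constants $A$ are also independent of $T$ and $\theta$.

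*Step 1: localize the Jacobians.* Since $F^t$ is a bijection of $Z$,

$$a_n=\int_Z(\Phi^t)^\top Y_t\,J_t\,dm,\qquad\int_ZJ_t\,dm=m(Z).$$

Choose finitely many disjoint compact sets $U\subset Z$ and numbers $j_t=j_t(U)$ such that $j_t/2\le J_t\le j_t$ on $U$ for $0\le t<T$. By continuity and inner regularity, we can arrange that each of these $J_t$ has integral at most $\theta$ over the omitted part of $Z$. Put $S=S(U)=\sum_{t<T}j_t$. Nonnegativity gives

$$
Ta_n\le T\theta+\sum_U\sum_{t<T}j_t\langle\Phi^t,Y_t\rangle_U,\qquad
\sum_US(U)\,m(U)\le2T\,m(Z). \tag{3}
$$

Here the subscript $U$ denotes the Hilbert–Schmidt inner product, or norm, for operators into $L^2(U,m)$.

On each $U$, choose a total order $\preceq$ of the times along which $j_t$ is nondecreasing. Apply Lemma 3.2, in this order, to the operators

$$Q_t=\frac{Cj_t^2}{S}\,Y_tY_t^*\quad\text{on }L^2(U,m).$$

Splitting $Y_t=R_tY_t+(I-R_t)Y_t$ divides the double sum in (3) into two terms, $\mathrm I$ and $\mathrm{II}$.

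*Step 2: bound the damped term by the dimension.* On $\mathcal H=\bigoplus_UL^2(U,m)$, define operators from $\mathbb R^C$ by

$$\widetilde\Phi^t=\big(S^{1/2}\Phi^t\big)_U,\qquad\Theta_t=\big(j_tS^{-1/2}R_tY_t\big)_U .$$

Then $\mathrm I=\sum_t\langle\widetilde\Phi^t,\Theta_t\rangle_{\rm HS}$.

For each $t$, the compact sets $F^t(U)$ are disjoint. For large $n$ no class meets two of them, so each column of $\Theta_t$ lies in a single summand of $\mathcal H$. Hence $\sum_t\Theta_t\Theta_t^*$ is block diagonal, with blocks $C^{-1}\sum_tR_tQ_tR_t$. Lemma 3.2 yields

$$\sum_t\Theta_t\Theta_t^*\le\frac\theta C\,I .$$

Let $P$ be the orthogonal projection onto $\{(S^{1/2}v|_U)_U:v\in V_n\}$. Its rank is at most $AC$, so $\sum_t\|P\Theta_t\|_{\rm HS}^2\le A\theta$. Since $\|\Phi(x)\|\le1$, inequality (3) gives $\sum_t\|\widetilde\Phi^t\|_{\rm HS}^2\le2T^2m(Z)$.

By (2), $\|(I-P)\widetilde\Phi^t\|_{\rm HS}\to0$. The norms $\|\Theta_t\|_{\rm HS}$ are bounded in $n$, because $\|R_t\|\le1$ and $\|Y_t\|_U^2=m(U)$. Cauchy–Schwarz on the ranges of $P$ and $I-P$ therefore gives

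$$\limsup_n|\mathrm I|\le AT\sqrt\theta . \tag{4}$$

*Step 3: bound the loss by class overlaps.* Cauchy–Schwarz, (3) and Lemma 3.2 give

$$
|\mathrm{II}|^2\le AT\sum_U\sum_tj_t\|(I-R_t)Y_t\|_U^2
\le\frac{AT}\theta\sum_U\sum_t\sum_{s\preceq t}\frac{j_tj_s}{S}\;Cj_s\|Y_s^*Y_t\|_{\rm HS}^2 . \tag{5}
$$

The entries of $Y_s^*Y_t$ are the volumes of the subsets of $U$ with prescribed labels at times $s$ and $t$. Thus $\|Y_s^*Y_t\|_{\rm HS}^2=\int_Um(O_x)\,dm(x)$, where $O_x$ consists of the points of $U$ that share the labels of $x$ at both times.

Put $z=F^tx$ and $L=DF_z^{s-t}$. Then $m(O_x)\le2m(F^tO_x)/j_t$, and $F^tO_x$ lies in the set of Lemma 3.1 with $k=s-t$ and $\rho=\Lambda C^{-1/d}$. Moreover, $|\det L|=J_s(x)/J_t(x)$. It follows that $j_s/j_t\le2|\det L|$, and that $|\det L|\le2$ when $s\preceq t$. For such $s$,

$$\limsup_nCj_s\,m(O_x)\le\frac{A|\det L|}{\prod_i\max\{1,\sigma_i(L)\}}=A\chi(L).$$

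The quantities $Cj_sm(O_x)$ are bounded uniformly in $x$ and large $n$, since $F^tO_x\subset\mathbb B(z,\rho)$. We may therefore apply the reverse Fatou lemma in (5). Using $j_tj_s/S\le4J_tJ_s/\sum_{r<T}J_r$, we obtain

$$
\limsup_n|\mathrm{II}|^2\le\frac{AT}\theta\sum_{t<T}\int_ZJ_t(x)\,
\frac{\sum_{s<T}J_s(x)\,\chi(DF^{s-t}_{F^tx})}{\sum_{s<T}J_s(x)}\,dm(x)
=\frac{AT^2\rho_T}\theta . \tag{6}
$$

The equality follows by substituting $z=F^tx$ and using $J_s(x)=J_t(x)J_{s-t}(z)$.

*Step 4: combine the bounds.* Equations (3), (4) and (6) give

$$\limsup_na_n\le\theta+A\sqrt\theta+A\sqrt{\rho_T/\theta}.$$

Let $T\to\infty$, using Lemma 2.2, and then let $\theta\to0$. ∎

### 3.3 Error floors for coordinates and dictionaries

The Koopman operator $Kf=f\circ F$ is bounded on $L^2(\mu)$. This follows from injectivity, the density bounds, and the positive lower bound for $J_1$ on $\mathcal X$.

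*Proof of Theorem 1.1(a).* For a matrix $B$ with $\|B\|_2\le\kappa$, put $e=\Phi\circ F-B^\top\Phi$. Repeated substitution gives

$$\Phi^t-(B^\top)^t\Phi=\sum_{s<t}(B^\top)^{t-1-s}\,e\circ F^s . \tag{7}$$

If $\mathcal D_\kappa(\Phi_n)\to0$, then (2) holds with $V_n$ the span of the coordinates. By Theorem 3.3, the contribution of $Z$ to $p(\Phi_n)$ tends to zero. The contribution of $\mathcal X_{\rm iso}$ is at most its probability. ∎

**Corollary 3.4 (A uniform error floor).** *Fix $\Lambda$, $\kappa<\infty$ and $p_0>\mu(\mathcal X_{\rm iso})$. There are $\delta>0$ and $C_0$ with the following property. For every labeling by $C\ge C_0$ classes of diameter at most $\Lambda C^{-1/d}$, every $\Phi$ with $p(\Phi)\ge p_0$ satisfies $\mathcal D_\kappa(\Phi)\ge\delta$.*

*Proof.* Otherwise there are examples with $C_n\ge n$ and $\mathcal D_\kappa(\Phi_n)<1/n$, contrary to Theorem 1.1(a). ∎

**Corollary 3.5 (Local dictionaries do not become invariant).** *Suppose that $\mu(\mathcal X_{\rm iso})<1$. Let $c_n$ be geometric, and let $\Phi_n:\mathcal X\to\Delta_{C_n}$ satisfy $\Phi_{n,c_n(x)}(x)\ge p_0>0$ everywhere and $\max_c\int\Phi_{n,c}\,d\mu=O(1/C_n)$. Let $V_n\subset L^2(\mu)$ contain these coordinates and have dimension $r_n=O(C_n)$. For orthonormal bases $(f_{n,i})$ of $V_n$,*

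$$\liminf_n\frac1{r_n}\sum_{i=1}^{r_n}\operatorname{dist}(f_{n,i}\circ F,V_n)^2>0 .$$

*Proof.* Let $P$ project onto $V_n$. The sum equals $\|(I-P)KP\|_{\rm HS}^2$. Inserting $P+(I-P)$ after the first factor $K$ and using induction gives

$$\|(I-P)K^tP\|_{\rm HS}\le t\|K\|^{t-1}\|(I-P)KP\|_{\rm HS}.$$

Jensen's inequality gives $\int(a^\top\Phi)^2d\mu\le\sum_ca_c^2\int\Phi_c\,d\mu$, so $\Phi$ has operator norm $O(C^{-1/2})$. If the stated average tended to zero along a subsequence, (2) would hold along it. Theorem 3.3 would then give $p_0\,\mu(Z)=0$, a contradiction. ∎

The hypotheses hold for grid indicators. They also hold for piecewise-linear hat functions on quasi-uniform simplicial meshes, with $p_0=1/(d+1)$ and each state labeled by its largest coordinate. The additional functions in $V_n$ are arbitrary.

## 4 Asymptotically Closed Coordinates on the Isometric Part

We transport small cells along long orbit segments. The invariant metric may have infinite total volume, so giving each transported cell its own coordinate could require too many coordinates. We therefore let cells share coordinates, while keeping most of the cells that must represent labels distinct.

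### 4.1 A nearly deterministic index map

**Proposition 4.1.** *For every $\eta>0$, there is $b<\infty$ with the following property. For every $\delta>0$ and all sufficiently small $\varepsilon$, there are a finite set $\mathcal I$, a permutation $\varsigma$ of $\mathcal I$, a Borel map $\iota:\mathcal X\to\mathcal I$, and a Borel set $\mathcal X'\subset\mathcal X$ such that*

$$|\mathcal I|\le b\varepsilon^{-d},\qquad\mu\{\iota\circ F\ne\varsigma\circ\iota\}\le\delta,$$

$$\mu(\mathcal X')\ge\mu(\mathcal X_{\rm iso})-\eta,\qquad\operatorname{diam}\big(\mathcal X'\cap\iota^{-1}(i)\big)\le b\varepsilon\quad(i\in\mathcal I).$$

The essential point is that $b$ does not depend on $\delta$.

*Proof.* All points not assigned below receive one extra index, which $\varsigma$ fixes.

*Step 1: periodic points.* Choose $q_0$ such that the periodic points of $\mathcal X_{\rm iso}$ with period above $q_0$ have probability at most $\eta/4$. For each $q\le q_0$, take a Borel set containing one point from each orbit of period $q$ in $\mathcal X_{\rm iso}$. Cut it into $O(\varepsilon^{-d})$ pieces of diameter at most $\varepsilon$. The images of these pieces under $F^j$, $0\le j<q$, have diameter $O(\varepsilon)$ and are permuted by $F$. Give them distinct indices, permuted accordingly, and include them in $\mathcal X'$. The constants do not involve $\delta$.

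*Step 2: cut the other orbits into segments.* Let $E$ be the set of nonperiodic points in $\mathcal X_{\rm iso}$. By injectivity, its orbits are ordered like $\mathbb Z$ or $\mathbb N$. Fix an integer $h\ge1/\delta$, and join two distinct points of an orbit when they are fewer than $h$ steps apart.

Every Borel graph of bounded degree has a Borel maximal independent set (Kechris et al., 1999). Let $E_0$ be such a set. The sets $F^jE_0$, $0\le j<h$, are disjoint, so one of them, $E_1$, has probability at most $\delta$. Cut every orbit immediately after each point of $E_1$. By maximality, the resulting segments have at most $2h$ points. Let $D$ be the Borel set of their first points.

*Step 3: construct and count the cells.* Choose $a$, depending on $\eta$ but not on $h$, such that

$$E_a=\{x\in E:a^{-1}\|v\|\le\|v\|_{g_x}\le a\|v\|\text{ for all }v\}$$

satisfies $\mu(E\setminus E_a)\le\eta/4$. Divide $D$ into countably many Borel sets, each with the following properties:

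- the segment length is constant on it;
- the set of levels $j$ with $F^jx\in E_a$ is constant on it;
- it lies in one chart, where $\|\cdot\|_g$ is within a factor two of a constant Euclidean norm.

Retain compact subsets $D_1,\dots,D_k$ of finitely many of them, so that the omitted segments have total probability at most $\eta/4$.

Cut $D_i$ by a cubic grid of side $\varepsilon$ for its constant norm. By compactness, the number of nonempty *base cells* is at most $(2^d\operatorname{vol}_g(D_i)+o(1))\varepsilon^{-d}$. For a base cell $W\subset D_i$ and a level $j$ of its segments, call $F^jW$ *good* if $F^jD_i\subset E_a$. At such a level, invariance of $g$ gives

$$\operatorname{vol}_g(D_i)=\operatorname{vol}_g(F^jD_i)\le a^d\,m(F^jD_i).$$

The sets $F^jD_i$ are disjoint. For small $\varepsilon$, the number of good cells is therefore at most $b_0\varepsilon^{-d}$, where $b_0=(2a)^dm(\mathcal X)+1$.

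If $x,x'$ lie in a base cell, their chart difference has $g_x$-length at most $2\sqrt d\,\varepsilon$. At a good level, $DF^j_x$ maps it to a vector of background length at most $2a\sqrt d\,\varepsilon$. The linearization error is $o(\varepsilon)$, uniformly on the finitely many compact sets $D_i$ and for $j<2h$. Hence good cells have diameter at most $3a\sqrt d\,\varepsilon$ for small $\varepsilon$.

*Step 4: share the indices.* Let $N=\lceil4b_0\varepsilon^{-d}/\eta\rceil$, which exceeds $2h$ for small $\varepsilon$. Give each base cell $W$ an independent uniform offset $o(W)\in\mathbb Z/N\mathbb Z$. Set

$$\iota=o(W)+j\quad\text{on }F^jW$$

at all levels of its segments, and let $\varsigma$ add one on $\mathbb Z/N\mathbb Z$.

Different levels over one base cell have different indices. A given good cell therefore shares its index with another good cell with probability at most $b_0\varepsilon^{-d}/N\le\eta/4$. Fix offsets for which all such colliding cells have total $\mu$-measure at most $\eta/4$. Include the remaining good cells in $\mathcal X'$.

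The four losses total at most $\eta$. Each set $\mathcal X'\cap\iota^{-1}(i)$ is empty or a single cell of diameter $O(\varepsilon)$. Finally, $\iota(Fx)=\varsigma(\iota(x))$ whenever $x\notin E_1$. ∎

### 4.2 Adapted and prescribed reference labels

For $\Phi=\mathrm e^{\iota}$, the permutation matrix of $\varsigma$ gives $\mathcal D_1(\Phi)^2\le2\delta$. This remains true if $\mathcal I$ is injected into a larger index set and $\varsigma$ is extended by the identity.

*Proof of Theorem 1.1(b).* Use $\iota$ as the label on $\mathcal X'$. Divide $\mathcal X\setminus\mathcal X'$ into $O(\varepsilon^{-d})$ sets of diameter at most $\varepsilon$, with new labels. We can take $C=\lceil b'\varepsilon^{-d}\rceil$, with $b'$ independent of $\delta$ and $\varepsilon$. Then $p(\Phi)\ge\mu(\mathcal X')$. Let $\delta_n\to0$, and let $\varepsilon_n\to0$ sufficiently fast. ∎

*Proof of Theorem 1.1(c).* Necessity follows from part (a). For sufficiency, apply Proposition 4.1 with $\eta=\mu(\mathcal X_{\rm iso})/2$, with $\varepsilon_n=(b/C_n)^{1/d}$, and with $\delta_n\to0$ sufficiently slowly. Then $|\mathcal I|\le C$ and $\mu(\mathcal X')\ge\eta$. It remains to match indices to the prescribed labels.

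Partition $\mathcal X$ into *tiles*, the Voronoi cells of a maximal $C^{-1/d}$-separated set. For an integer $b_1$ independent of $n$, every tile has probability at most $b_1/C$. Also, every reference class and every set $\mathcal X'_i=\mathcal X'\cap\iota^{-1}(i)$ meets at most $b_1$ tiles.

The tiles that meet more than $R$ of these sets have total probability at most $2b_1^2/R$. Take $R=4b_1^2/\eta$, so that this is $\eta/2$. In each remaining tile $W$ with $\mu(W\cap\mathcal X')>0$, choose a pair $(i,c')$ such that

$$\mu\big(W\cap\mathcal X_i'\cap\{c=c'\}\big)\ge\mu(W\cap\mathcal X')/R^2 .$$

Regard the chosen pairs as edges, weighted by the left side. They form a bipartite multigraph of degree at most $b_1$ and total weight at least $\eta/(2R^2)$. Greedy edge coloring divides it into at most $2b_1$ matchings. Extend the heaviest matching to an injection $\mathcal I\to\{1,\dots,C\}$. The resulting one-hot map has $p(\Phi)\ge\eta/(4b_1R^2)$. ∎

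## 5 Label-Only Certificates and Rates under Invariant Laws

### 5.1 A certificate for every representation

Let $\pi_{\max}$ be the largest class probability. For independent states $x,x'$ with law $\mu$, define the *two-time collision probability*

$$q_t=\Pr\{c(x)=c(x'),\ c(F^tx)=c(F^tx')\}.$$

**Proposition 5.1 (Label-only prediction-error bound).** *Let $F$ be any measurable map that preserves a probability measure $\mu$. For every labeling, every $\Phi:\mathcal X\to\Delta_C$, every $\kappa>0$, and all integers $k,\ell\ge1$,*

$$
\mathcal D_\kappa(\Phi)\sum_{s<k\ell}\kappa^s\ \ge\ p(\Phi)-\Bigg[\frac{C\pi_{\max}}k+\bigg(\frac{2C}k\sum_{i=1}^{k-1}q_{i\ell}\bigg)^{1/2}\Bigg]^{1/2}. \tag{8}
$$

*Proof.* Let $P$ project onto the coordinate span, and let $e_0$ denote the left side of (8). Invariance and (7) give $\|(I-P)\Phi^t\|_{\rm HS}\le e_0$ for $t<k\ell$. Since $\|\Phi^t\|_{\rm HS}\le1=\|Y_t\|_{\rm HS}$,

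$$p(\Phi)=\langle\Phi^t,Y_t\rangle_{\rm HS}\le\|PY_t\|_{\rm HS}+e_0 .$$

Put $\mathbf Y=[Y_0\ Y_\ell\ \cdots\ Y_{(k-1)\ell}]$. Since $P$ has rank at most $C$, the sum $\sum_i\|PY_{i\ell}\|_{\rm HS}^2$ is at most the sum of the $C$ largest eigenvalues of $\mathbf Y^*\mathbf Y$.

The diagonal blocks of this Gram matrix are diagonal, with entries at most $\pi_{\max}$. For $i\ne j$, its $(i,j)$ block has squared Frobenius norm $q_{|i-j|\ell}$. The eigenvalue sum is therefore at most

$$C\pi_{\max}+\sqrt C\,\Big(2k\sum_{i=1}^{k-1}q_{i\ell}\Big)^{1/2}.$$

Average the bound on $p(\Phi)$ over the $k$ times and apply Cauchy–Schwarz. ∎

The bracket in (8) involves only probabilities of observable label events. Upper confidence bounds for them, obtained from independent trajectories, give one confidence event that covers every $\Phi$ and every $\kappa$.

### 5.2 Size of the floor under exponential stretching

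For prescribed labels $c_n$ and a fixed $\kappa$, let

$$\mathcal E_n(p)=\inf\{\mathcal D_\kappa(\Phi):p(\Phi)\ge p\}.$$

**Theorem 5.2 (Two-sided rate).** *Suppose that Assumption A holds, that $\mu$ is invariant, and that $\int\|DF_x^t\|^{-1}d\mu(x)=O(e^{-\gamma t})$ for some $\gamma>0$. Let $c_n$ be geometric, with every class probability at least $1/(\Lambda C_n)$. For each $\kappa>1$, there are $A,p_0>0$ such that, for $0<p\le p_0$,*

$$
\exp\Big(-\frac{A\log(1/p)}{p^2}\Big)\le\liminf_n\mathcal E_n(p)\le\limsup_n\mathcal E_n(p)\le\exp\Big(-\frac1{Ap^2}\Big).
$$

The stretching condition holds for volume-preserving Anosov diffeomorphisms and for time-one maps of volume-preserving Anosov flows.

*Proof. Step 1: lower bound.* The diameter condition gives $C\pi_{\max}\le A$. Lemma 3.1 and the reverse Fatou lemma give $\limsup_nCq_t\le Ae^{-\gamma t}$. Taking $\ell$ to be a sufficiently large constant multiple of $\log k$ makes the bracket in (8) at most $A/k$ in the limit. Choose $k=\lceil4A/p^2\rceil$. Then

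$$\liminf_n\mathcal E_n(p)\ge\frac{p}{2k\ell\,\kappa^{k\ell}},$$

which proves the lower bound.

*Step 2: combine several labels in one signal.* Put $H=\lfloor1/(6p)\rfloor$ and $L=\lfloor H^2/(4\Lambda)\rfloor$. For small $p$, we have $H\ge2$, $L\ge2H$ and $\kappa^H\ge2$.

Invariance gives $\mu(\mathcal X_\infty)=1$, and we work on this set. Periodic points are null. Indeed, $DF^q=I$ at the density points of $\{F^qx=x\}$, so positive measure would contradict the stretching condition. Rokhlin's lemma and inner regularity now give a compact $U\subset\mathcal X_\infty$ such that $U,FU,\dots,F^{H^2-1}U$ are disjoint and $\mu(U)\ge1/(2H^2)$.

The sets $U_j=F^{(H-1)j}U$, $0\le j<H$, are disjoint and compact, and each has probability at most $H^{-2}$. For large $n$, no class meets two of them. The classes meeting one $U_j$ lie in a neighborhood of probability at most $2H^{-2}$, so there are at most $N=\lfloor2\Lambda C/H^2\rfloor$ of them.

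Since $NL\le C/2$, we can choose distinct indices $c(i,j)$, for $1\le i\le N$ and $0\le j<L$. We choose them so that, for $j<H$, the indices $c(\cdot,j)$ include every class meeting $U_j$. Define

$$u_i(x)=\sum_{j<H}\mathbf 1\{F^{-j}x\in U_j,\ c(F^{-j}x)=c(i,j)\}.$$

Then $\sum_iu_i$ is the indicator of $\bigcup_{j<H}F^{Hj}U$. Successive visits of an orbit to this set are at least $H$ steps apart.

*Step 3: use weighted delays.* Set

$$w_j=\tfrac13\kappa^{-\max\{j-H+1,\,0\}},\qquad\Phi_{c(i,j)}=w_j\,u_i\circ F^j .$$

The weights are nonincreasing, so these coordinates sum to at most $\sum_{s\ge0}w_{sH}\le1$. Spread the remaining weight equally over the at least $C/2$ unused coordinates. For $x\in U_j$ we have $\Phi_{c(x)}(x)=1/3$. Therefore $p(\Phi)\ge H\mu(U)/3\ge p$.

For $j<L-1$,

$$\Phi_{c(i,j)}\circ F=(w_j/w_{j+1})\,\Phi_{c(i,j+1)} .$$

Predict these coordinates exactly and predict zero for the others. The matrix is a weighted shift of norm at most $\kappa$. Its error is at most $w_{L-1}+\sqrt{2/C}\le\kappa^{-L/2}+\sqrt{2/C}$, which proves the upper bound. ∎

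### 5.3 Regular fractal attractors

Proposition 5.1 also applies to laws without a density.

**Proposition 5.3.** *Let $F$ and $\mathcal X$ be as in Assumption A. Let $\mu$ instead be an invariant probability measure on $\mathcal X$ with $\mu(\mathbb B(x,\rho))\le A\rho^s$ for all $x,\rho$ and some $0<s\le d$. Suppose that, almost everywhere, fewer than $s$ Lyapunov exponents are nonnegative, counted with multiplicity. If $C_n\to\infty$ and the classes have diameter $O(C_n^{-1/s})$, then every asymptotically closed sequence has $p(\Phi_n)\to0$.*

*Proof.* Let $\rho=\Lambda C^{-1/s}$ bound the class diameters, and put $r=\lceil s\rceil-1<s$. Then $C\pi_{\max}\le A$, and $\sigma_{r+1}(DF_x^t)\to0$ almost everywhere. Invariance and injectivity give

$$q_t\le\int\mu\big(\mathbb B(F^tx,\rho)\cap F^t\mathbb B(x,\rho)\big)\,d\mu(x).$$

Suppose that $\sigma_{r+1}(DF_x^t)\le\eta<1$. For small $\rho$, the set in the integrand lies, in normal coordinates, within $2\eta\rho$ of an $r$-dimensional subspace. It is covered by $A\eta^{-r}$ balls of radius $\eta\rho$. Hence

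$$\limsup_nCq_t\le A\eta^{s-r}+A\,\mu\{\sigma_{r+1}(DF^t_x)>\eta\}.$$

Thus $\limsup_nCq_t\to0$ as $t\to\infty$. In (8), let $n$, then $\ell$, and then $k$ tend to infinity. ∎

## 6 Discussion

### 6.1 What the criterion establishes

Under Assumption A, a system with null isometric part has an error floor at every positive level of label agreement. The floor holds for all sufficiently fine geometric labelings with a given $\Lambda$, and for all representations under a given norm limit. In particular, no choice of reconstruction score, affinity exponent or learned encoder removes it.

Positive entropy is not needed for this obstruction, as the pendulum shows. Nor are nonconstant Koopman eigenfunctions needed to avoid it. Gunesch and Katok (2000) constructed weakly mixing volume-preserving diffeomorphisms that preserve a measurable Riemannian metric, and Theorem 1.1(b) applies to them.

### 6.2 Limitations and further questions

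**Dynamical scope.** Theorem 1.1 concerns deterministic injective dynamics and evaluation laws comparable to volume. It does not cover process noise or laws concentrated near a few trajectories. Proposition 5.3 gives only the obstruction, and its regularity assumptions exclude general multifractal measures.

**Constructive scope.** The coordinates in Sections 4 and 5.2 depend on the dynamics and may be discontinuous and nonlocal. They establish what is attainable over all representations. They do not show that a particular kernel construction attains it. In Theorem 1.1(b), the shape constant $\Lambda$ may grow as $\eta\to0$.

**Quantitative scope.** Corollary 3.4 gives no explicit value for its floor. Theorem 5.2 determines the power of $p$, but leaves a factor $\log(1/p)$ in the exponent. Its construction also shows why a one-step statement needs a norm limit: at fixed small $p$, the many-class error tends to zero as $\kappa\to\infty$.

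## 7 Conclusion

For smooth injective dynamics with an evaluation law comparable to volume, asymptotic Koopman closure is compatible with agreement with geometric labels up to the level $\mu(\mathcal X_{\rm iso})$, and no further. On the isometric part, transported hard cells suffice. Outside it, the derivative distorts the classes so persistently that no comparable number of linearly predictable coordinates can keep track of them.
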